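\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Closed form entropy rates of algebraic measures: a classification for sources with self-transitions or of high order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix the allowed transitions of an irreducible finite Markov source and the letters that each state may emit. We ask when the entropy rate of the output has a closed form in the transition and emission probabilities. A closed form may use any differentially algebraic functions together with \emph{arbitrary} analytic functions of one variable. When every state has a self-transition we give a complete answer. If there is only one letter, or if the output word and the two end states always determine the hidden path, then the entropy rate is elementary. Otherwise it has no closed form on any nonempty open set of parameters. We prove the corresponding dichotomy, with no assumption on self-transitions, for functions of Markov chains of sufficiently high order. In particular, the series of Marchand, Mulherkar and Nachtergaele cannot be summed in closed form for any number $q\ge2$ of states.
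\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper asks which hidden Markov models have an entropy rate that can be written in closed form. We describe such models by the manifestly positive algebraic measures of \cite{FNS}, and we start from the calculation made with these measures in \cite{MMN}.

For a stationary measure $\mu$ on $K^{\mathbb Z}$, with $K$ finite, the entropy rate is
\[
H=-\lim_{N\to\infty}\frac1N\sum_{w\in K^N}\mu(w)\log\mu(w).
\]
All logarithms are natural. For a Markov source $H$ is an elementary function of the transition probabilities. Once the source is observed through noise, finding a comparable expression is an old problem.

Blackwell \cite{Bl} wrote $H$ as an integral against a measure on a simplex, and the support of that measure was described in \cite{FNS}. Marchand, Mulherkar and Nachtergaele \cite{MMN} considered noise that either preserves a symbol or replaces it by $0$. The support is then countable, and the integral becomes an explicit series. A series for models with an unambiguous symbol also appears in the work of Han and Marcus on analyticity \cite{HM}. It is widely held that no finite formula exists in general, see for instance \cite{JC}. The closest result known to us is a recent preprint of Mergen \cite{Me}, which announces differential transcendence for the binary symmetric model. That result concerns one family, and differential transcendence leaves open formulas involving functions such as $\Gamma$ or $\zeta$.

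We use a much wider notion of closed form, in which every analytic function of one variable is allowed, and we classify whole classes of models. A \emph{diamond} is a pair of different hidden paths with the same end states that can emit the same word. Without a diamond the entropy rate is elementary. We prove two converses.
\begin{itemize}
\item If every state of an irreducible source has a self-transition, there are at least two letters and there is a diamond, then $H$ has no closed form on any nonempty open set of parameters (Theorem \ref{thm:A}). The other transitions and the pattern of the noise are arbitrary.
\item For any labelling of a strongly connected graph that has a diamond and infinitely many output sequences, the same holds for Markov sources of every sufficiently high order (Theorem \ref{thm:B}).
\end{itemize}
In both statements all the allowed probabilities vary. We make no claim about subfamilies of lower dimension, such as the symmetric one in \cite{Me}. For first order sources without self-transitions we obtain a sufficient condition for the absence of a closed form, but no classification.

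The proof recovers the countability found in \cite{MMN} one order at a time. In the simplest case we multiply the weights of all letters but one by $t$ and expand in $t$. Each coefficient involves only powers of a single matrix, interrupted a bounded number of times. As a function of a second parameter $y$, it continues analytically outside a closed countable set. A diamond forces the branch points of all the coefficients together to have uncountable closure, and we show that this excludes every algebraic partial differential equation in $(t,y)$. The passage from such equations to closed forms is the counting argument of Hilbert and Ostrowski \cite{Hi,Os}.

Section \ref{sec:setup} gives the definitions. Section \ref{sec:zeros} introduces the parameter $y$ and studies the zeros that become branch points. The series for the entropy rate is derived in section \ref{sec:series}. Section \ref{sec:main} contains the main theorems and three examples.

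\section{Setup}
\label{sec:setup}
\subsection{Models and their algebraic measures}
A \emph{model} consists of a strongly connected directed graph $D$, with at least one edge, on a set $V$ of $d$ states, a finite alphabet $K$, and nonempty sets $V_a\subset V$, $a\in K$, that cover $V$. Its parameters are stochastic matrices $T$ and $R$ such that $T_{xx'}>0$ exactly on the edges of $D$, and $R_{xa}>0$ exactly when $x\in V_a$. They form an open convex subset $\Theta$ of an affine space.

The stationary chain $X$ with matrix $T$ emits the letter $a$ from the state $x$ with probability $R_{xa}$. Let $\tau$ be its stationary row vector and put
\[
E_a=\diag(R_{\cdot a})\,T,\qquad E_w=E_{w_0}\cdots E_{w_{N-1}}.
\]
The output $Y$ has the algebraic measure $\mu(w)=\tau E_w\mathbf 1$, which is ergodic. We regard $H$ as a function on $\Theta$.

A path $x_0,\dots,x_N$ in $D$ \emph{emits} $w\in K^N$ if $x_i\in V_{w_i}$ for $i<N$. A \emph{diamond} is a pair of distinct paths with the same first state and the same last state, together with a word that both emit. The term comes from symbolic dynamics \cite{LM}, where the next fact is standard.

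\begin{proposition}
\label{prop:easy}
If the model has no diamond, then
\begin{equation}
\label{eq:shannon}
H=-\sum_{x,x'}\tau_xT_{xx'}\log T_{xx'}-\sum_{x,a}\tau_xR_{xa}\log R_{xa}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The states $X_0,X_N$ and the letters $Y_0,\dots,Y_{N-1}$ determine the path. Hence $Y$ has the same entropy rate as the Markov chain $(X,Y)$.
\end{IEEEproof}

It is convenient to drop the normalization. Let $\tilde\Theta$ be the set of nonnegative pairs $(T,R)$ with the prescribed supports. For such a pair, let $\lambda$ and $\sigma$ be the Perron root and right Perron vector of $\sum_aE_a$, and let $\bar R_x=\sum_aR_{xa}$. The formulas
\[
T'_{xx'}=\frac{\bar R_xT_{xx'}\sigma_{x'}}{\lambda\sigma_x},\qquad R'_{xa}=\frac{R_{xa}}{\bar R_x}
\]
define an analytic and algebraic map $\pi:\tilde\Theta\to\Theta$. It is the identity on $\Theta$, and it is unchanged when $T$ is multiplied by a scalar. It replaces $E_a$ by $\lambda^{-1}\diag(\sigma)^{-1}E_a\diag(\sigma)$. Write $|M|$ for the sum of the absolute values of the entries of a matrix. The measure at $\pi(T,R)$ then satisfies
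\begin{equation}
\label{eq:compare}
C^{-1}\mu(w)\le\lambda^{-|w|}|E_w|\le C\mu(w)
\end{equation}
with $C$ independent of $w$.

\subsection{Closed forms}
Let $\psi$ be real analytic on a connected open set. Let $\td_\psi(N)$ be the transcendence degree over $\mathbb R$ of the field generated by its partial derivatives of order at most $N$. We call $\psi$ \emph{differentially algebraic} if $\td_\psi$ is bounded. Algebraic, elementary and holonomic functions of any number of variables have this property.

A \emph{closed form} is an analytic function obtained from the coordinates by finitely many of the following steps:
\begin{enumerate}[i.]
\item substituting closed forms into a differentially algebraic function of any number of variables;
\item substituting a closed form into an arbitrary analytic function of one variable;
\item taking a partial derivative.
\end{enumerate}

\begin{lemma}
\label{lem:count}
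If $g(t,y)$ is a closed form in two variables, then the functions $(t\partial_t)^i\partial_y^jg$ satisfy a nontrivial polynomial relation with real coefficients.
\end{lemma}
\begin{IEEEproof}
Polynomial relations survive substitution. By the chain rule, a composite $\psi=\psi_0(\psi_1,\dots,\psi_h)$ therefore has $\td_\psi\le\sum_{i=0}^h\td_{\psi_i}$. A function of one variable has $\td(N)\le N+1$, and differentiation shifts $N$ by one. So every closed form has $\td(N)=O(N)$. The $(N+1)(N+2)/2$ functions with $i+j\le N$ lie in a field of transcendence degree at most $\td_g(N)+1$, and they are dependent for large $N$.
\end{IEEEproof}

\section{A deformation of the model and the zeros of its word polynomials}
\label{sec:zeros}
Both theorems will be reduced to the following condition. A \emph{class} of a nonnegative matrix is a strongly connected component of its graph that contains a cycle.

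\textit{Condition 1:}
\begin{enumerate}[i.]
\item There is a set $K_0=\{b_0,\dots,b_{p-1}\}$ of $p\ge1$ letters such that $E_{b_i}E_{b_j}=0$ unless $j\equiv i+1 \pmod p$. For each $a\in K$, at most one $b\in K_0$ has $E_bE_a\ne0$, and at most one has $E_aE_b\ne0$.
\item With $z=b_0\cdots b_{p-1}$, the matrix $U=E_z$ has at least one class, and all its classes are aperiodic.
\item At some time, the two paths of some diamond are at distinct states $x_1,x_2$ and emit a letter $a_*\notin K_0$. There is a word $v$ that begins with $a_*$ and contains no other $a_*$, such that the entries $e_{ij}=(E_v)_{x_ix_j}$ satisfy $e_{11},e_{22}>0$ and $e_{11}e_{22}-e_{12}e_{21}\not\equiv0$ on $\tilde\Theta$.
\end{enumerate}
Part i is automatic when $p=1$, which is the case needed for Theorem \ref{thm:A}. In this section and the next we assume Condition 1 and fix a nonempty open set $O\subset\Theta$.

We first choose a base point in $\pi^{-1}(O)$. Start at a point where $e_{11}e_{22}\ne e_{12}e_{21}$. Multiplying $R_{xb_0}$ by a common factor for all $x$ in one class of $U$ multiplies the spectral radius of that class by the same factor, and leaves the other radii unchanged. After a small change, the radii are distinct rational powers of $2$. We then rescale $T$ to make the largest equal to $1$. Thus, for some $\beta\in(0,1)$,
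\begin{equation}
\label{eq:radii}
\text{the radii of the classes of $U$ are distinct, lie in $\{1,\beta,\beta^2,\dots\}$, and include $1$.}
\end{equation}
By aperiodicity, $U^m$ converges to a matrix of rank one.

Let $F=\sum_{b\in K_0}E_b$. By Condition 1.i, $\operatorname{tr}F^N$ equals $p\operatorname{tr}U^{N/p}$ when $p$ divides $N\ge1$, and vanishes otherwise. Hence $\det(1-sF)=\det(1-s^pU)$. So $F$ has spectral radius $1$, and $1$ is an algebraically simple eigenvalue. Choose nonnegative vectors $\ell$ and $r$ with $\ell F=\ell$, $Fr=r$ and $\ell r=1$.

Now multiply $R_{x_1a_*}$ by a variable $y$. This does not affect $F$, $U$, $\ell$ or $r$. The \emph{level} $k(w)$ of a word is the number of its letters outside $K_0$. Its \emph{word polynomial} is
\[
P_w(y)=\ell E_w(y)\,r.
\]
It has nonnegative coefficients and degree at most $k(w)$. Let $Z_n$ be the closure in $\C$ of the set of zeros of the nonzero $P_w$ with $k(w)\le n$. Let $Z$ be the closure of $\bigcup_nZ_n$. We record three facts.

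\begin{enumerate}[(a)]
\item $Z_n$ does not meet $(0,\infty)$. Indeed, a nonzero polynomial of degree at most $n$ with nonnegative coefficients has no zero $y\neq0$ with $|\arg y|<\pi/n$.
\item If $E_w\ne0$ and $k(w)\le n$, then
\begin{equation}
\label{eq:runs}
w=u_0z^{m_1}u_1\cdots z^{m_h}u_h
\end{equation}
with $h\le n+1$ and words $u_i$ of length bounded in terms of $n$. So there are $O(N^{n+1})$ such words of length at most $N$, and $P_w(1)$ is bounded in terms of $n$.
\item If $P_w\ne0$ and $k(w)\ge1$, then for all $i,j\ge0$ we can add $i$ letters of $K_0$ on the left of $w$ and $j$ on the right without changing the polynomial. Different pairs $(i,j)$ give different words. To see this, note that $P_w=\sum_{b\in K_0}P_{bw}=\sum_{b\in K_0}P_{wb}$, and that each sum has only one nonzero term by Condition 1.i.
\end{enumerate}

The next lemma plays the part of the countable support in \cite{MMN}.

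\begin{lemma}
\label{lem:countable}
Each $Z_n$ is countable.
\end{lemma}
\begin{IEEEproof}
Every entry of $U^m$ either vanishes for all large $m$, or is asymptotic to $C\beta^{em}$ with $C>0$ and an integer $e\ge0$. To see this for the entry $(x,x')$, restrict $U$ to the states on paths from $x$ to $x'$. Unless the restriction is nilpotent, (\ref{eq:radii}) and aperiodicity give it a simple, strictly dominant eigenvalue $\beta^e$. Its right eigenvector is positive at $x$ and its left eigenvector is positive at $x'$.

Let $y_*\in Z_n$ be a limit of zeros of polynomials $P_{w^{(\nu)}}$ of level at most $n$. Pass to a subsequence along which $h$ and the $u_i$ in (\ref{eq:runs}) are fixed, and each $m_i$ is fixed or tends to infinity. There are countably many choices of the fixed data. Expanding in the entries of the growing powers of $U$ gives
\[
P_{w^{(\nu)}}=\sum_{j}\beta^{e_j(\nu)}(1+o(1))\,P^{(j)}.
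\]
Here the sum is finite and the $e_j(\nu)$ are integers. The $P^{(j)}$ are nonzero polynomials with nonnegative coefficients, determined by the fixed data.

Divide by the largest of the numbers $\beta^{e_j(\nu)}$ and pass to a further subsequence. The limit is $\sum_jt_jP^{(j)}$, with $t_j\in\{0,1,\beta,\beta^2,\dots\}$ not all zero. It is a nonzero polynomial that vanishes at $y_*$. Only countably many polynomials arise in this way.
\end{IEEEproof}

The following lemma is of the type of the Beraha--Kahane--Weiss theorem \cite{BKW}. We give a proof by normal families, in the spirit of \cite{So}.

\begin{lemma}
\label{lem:uncountable}
After an arbitrarily small change of $R_{x_2a_*}$, the set $Z$ is uncountable.
\end{lemma}
\begin{IEEEproof}
Multiply $R_{x_2a_*}$ by a second variable $y'$. Then $E_v(y,y')$ is $E_v$ with rows $x_1$ and $x_2$ multiplied by $y$ and $y'$. Cut the diamond at the time specified in Condition 1.iii and extend it at both ends, using strong connectivity. This gives words $u,u'$ such that $\ell E_u$ and $E_{u'}r$ are both positive at $x_1$ and at $x_2$. Put $Q_m=\ell E_uE_v^mE_{u'}r$. For $y,y'>0$,
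\begin{equation}
\label{eq:lower}
\liminf_{m\to\infty}Q_m^{1/m}\ge\max(e_{11}y,\,e_{22}y').
\end{equation}

Fix $y'>0$ and suppose that the corresponding set $Z$ is countable. Let $A(y,X)$ be the monic minimal polynomial of the recurrent sequence $(Q_m)_{m\ge d}$ over $\C(y)$, and let $h\ge1$ be its degree. It divides the characteristic polynomial of $E_v$, so its coefficients lie in $\C[y]$. Since the sequence starts at $m=d$, we have $A(y,0)\not\equiv0$. We claim that $h=1$.

Let $\rho(y)$ be the largest modulus of a root of $A(y,\cdot)$. Outside a finite set, $A(y,\cdot)$ is also the minimal polynomial of the numerical sequence, so $\limsup|Q_m(y)|^{1/m}=\rho(y)$. Let $\Omega$ be the complement of the union of $Z$ and this finite set. It is open and connected.

As $y\to\infty$, the matrix $E_v/y$ tends to a matrix whose only nonzero row is $x_1$. Hence $E_v$ has one simple eigenvalue $\lambda_1(y)\sim e_{11}y$, and its other eigenvalues are $o(|y|)$. By (\ref{eq:lower}), $\lambda_1$ is a root of $A$ for large positive $y$, and by analyticity for all large $|y|$.

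The functions $m^{-1}\log|Q_m|$ are harmonic on $\Omega$ and locally uniformly bounded above. They converge to $\log|\lambda_1|$ where $|y|$ is large. By Harnack's theorem and the identity principle, they converge on all of $\Omega$ to a harmonic function, which must be $\log\rho$. Therefore
\[
\log|A(y,0)|-h\log\rho(y)
\]
is subharmonic on $\Omega$, at most $0$, and not identically $-\infty$. A subharmonic function that is bounded above on the complement of a closed polar set is constant \cite[Sec.~3.6]{Ra}, and countable sets are polar. If $h\ge2$, this function tends to $-\infty$ as $y\to\infty$. Hence $h=1$.

Suppose now that $Z$ is countable for every $y'$ in an interval. Then $Q_{m+1}Q_d=Q_mQ_{d+1}$ holds identically in $(y,y')$ for $m\ge d$. By the Cayley--Hamilton theorem, the rational function $\Lambda=Q_{d+1}/Q_d$ is an eigenvalue of $E_v(y,y')$. It is integral over $\C[y,y']$, so it is a polynomial. It is $O(1+|y|+|y'|)$, so it is affine. Letting each variable tend to $+\infty$ in turn and using (\ref{eq:lower}), we find
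\[
\Lambda=e_{11}y+e_{22}y'+\text{const}.
\]
Letting $y=y'\to\infty$ shows that $e_{11}+e_{22}$ is an eigenvalue of the $2\times2$ matrix $(e_{ij})$. Its determinant then vanishes, contrary to the choice of the base point. So $Z$ is uncountable for values of $y'$ arbitrarily close to $1$.
\end{IEEEproof}

We make this change of the base point. It stays in $\pi^{-1}(O)$, and $U$ is unaffected. From now on each $Z_n$ is countable and $Z$ is uncountable.

\section{Entropy rate series for the deformed model}
\label{sec:series}
Multiply $R_{xa}$ by $t$ for all $x$ and all $a\notin K_0$. We keep the notation $E_a(y)$ for the matrices at $t=1$ and put
\[
E=\sum_at^{k(a)}E_a(y),\qquad \chi(s)=\det(1-sE)=\sum_{i=0}^d\chi_is^i.
\]
For $t\ge0$ and $y>0$ the spectral radius $\lambda(t,y)$ of $E$ is a simple eigenvalue. It is therefore analytic, also at $t=0$, where $\lambda=1$. For $t>0$ let $\mu$ and $H(t,y)$ be the measure and the entropy rate of the normalized model. With $\eta(x)=x\log x$ and $\eta(0)=0$, define $S_N$ and $G_N$ by
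\begin{equation}
\label{eq:G}
S_N=\sum_{|w|=N}t^{k(w)}\eta(P_w(y)),\qquad \sum_NG_Ns^N=\chi(s)^2\sum_NS_Ns^N.
\end{equation}

The factor $\chi^2$ improves the convergence. To prove this we use the rank one limit of $U^m$, as in the condition of Kochman and Reeds \cite{KR}, and a submultiplicative sum of exterior squares, as in \cite{BFPP}.

\begin{lemma}
\label{lem:decay}
Let $t_0\ge0$ and $y_0>0$. There are $\vartheta<\lambda(t_0,y_0)$, a complex disc about $t_0$ and a real interval about $y_0$ on which $|\partial_y^jG_N|\le C_j\vartheta^N$ for all $j$ and $N$.
\end{lemma}
\begin{IEEEproof}
For a nonnegative matrix $M$ put
\[
\Phi(M)=\sum_{i,j=0}^d\chi_i\chi_j\sum_{|u|=d-i,\ |u'|=d-j}t^{k(uu')}\,\eta(\ell E_uME_{u'}r).
\]
For $N\ge2d$ we have
\begin{equation}
\label{eq:Phi}
G_N=\sum_{|w|=N-2d}t^{k(w)}\Phi(E_w).
\end{equation}
We have $\eta(xx')=x\eta(x')+x'\eta(x)$, and $\sum_i\chi_iE^{d-i}=0$ by the Cayley--Hamilton theorem. These two identities show that $\Phi(cM)=c\,\Phi(M)$ for $c\ge0$, and that $\Phi(M)=0$ if $M$ has rank one.

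Let $f(M)=|\wedge^2M|^{1/2}$, where $\wedge^2M$ is the matrix of $2\times2$ minors. Then $f$ is submultiplicative and $f(M)\le|M|$. If $|M|=1$, each entry of $M-(M\mathbf 1)(\mathbf 1^{\mathsf T}M)$ is a sum of signed minors. Since $\eta$ is H\"older continuous of exponent $1/2$ on bounded intervals, we get
\begin{equation}
\label{eq:holder}
|\Phi(M)|\le Cf(M),
\end{equation}
locally uniformly in $(t,y)$. By homogeneity this holds for all nonnegative $M$.

Put $f_N(t,y)=\sum_{|w|=N}|t|^{k(w)}f(E_w)$. We claim that $\lambda^{-N}f_N\to0$ at $(t_0,y_0)$. If $t_0=0$, at most $p$ words contribute, and the claim follows from $f(U^m)\to0$.

Let $t_0>0$ and put $\delta_m=f(U^m)/|U^m|$, so that $\delta_m\to0$. If $w=uz^mu'$ has length $N$, then (\ref{eq:compare}) gives
\[
\lambda^{-N}t_0^{k(w)}f(E_w)\le C\delta_m\,\mu(u)\mu(z^m)\mu(u'),
\]
with $C$ independent of $m$. Let $n_m(w)$ count the occurrences of $z^m$ in $w$. Summing over all words and occurrences,
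\[
\sum_{|w|=N}n_m(w)\lambda^{-N}t_0^{k(w)}f(E_w)\le C\delta_mN\mu(z^m).
\]
So the words with $n_m(w)\ge N\mu(z^m)/2$ contribute at most $2C\delta_m$ to $\lambda^{-N}f_N$. The other words contribute $o(1)$, by (\ref{eq:compare}) and the ergodic theorem. Letting $m\to\infty$ proves the claim.

Choose $N_0$ with $f_{N_0}<\lambda^{N_0}$ at $(t_0,y_0)$. By continuity and submultiplicativity, $f_N\le C\vartheta_0^N$ near this point, for some $\vartheta_0<\lambda(t_0,y_0)$. Together with (\ref{eq:Phi}) and (\ref{eq:holder}), this gives $|G_N|\le C\vartheta_0^N$.

For the derivatives, note that $P_w$ has nonnegative coefficients and degree at most $N$ when $|w|\le N$, so $|P_w^{(j)}|\le(N/y)^jP_w$. Hence $|\partial_y^J\eta(P_w)|\le C_JN^J(P_w+|\eta(P_w)|)$. It follows that $|\partial_y^JG_N|\le C_JB^N$, with $B$ independent of $J$. On a compact interval the Landau--Kolmogorov inequality reads
\[
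\|\psi^{(j)}\|_\infty\le C_{j,J}\bigl(\|\psi\|_\infty+\|\psi\|_\infty^{1-j/J}\|\psi^{(J)}\|_\infty^{j/J}\bigr).
\]
Fix $\vartheta$ between $\vartheta_0$ and $\lambda(t_0,y_0)$, and apply this to $G_N$ with $J$ large.
\end{IEEEproof}

\begin{proposition}
\label{prop:series}
The series $g(t,y)=\sum_NG_N\lambda^{-N}$ defines a smooth function on $[0,\infty)\times(0,\infty)$. For fixed $y$, each $\partial_y^jg$ is analytic in $t$ on $[0,\infty)$. For $t>0$,
\begin{equation}
\label{eq:H}
H(t,y)=\log\lambda-\kappa\log t-g/\gamma,
\end{equation}
where $\kappa=\sum_{a\notin K_0}\mu(a)$ and $\gamma>0$ are analytic algebraic functions of $(t,y)$.
\end{proposition}
\begin{IEEEproof}
The regularity follows from Lemma \ref{lem:decay}, which permits termwise differentiation.

Let $t>0$ and $L=\log\lambda-\kappa\log t-H$. For $|w|=N$ put $\nu(w)=\lambda^{-N}t^{k(w)}P_w$. Then $\nu\le C\mu$ by (\ref{eq:compare}), and where $\nu(w)>0$,
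\[
\log P_w=\log\frac{\nu(w)}{\mu(w)}+\log\mu(w)+N\log\lambda-k(w)\log t.
\]
The sum $\sum\nu\log(\nu/\mu)=\sum\mu\,\eta(\nu/\mu)$ is bounded. The Shannon--McMillan theorem and the ergodic theorem, both in $L^1(\mu)$, now give
\[
S_N=NL\,\ell E^Nr+o(N\lambda^N).
\]
Insert this in (\ref{eq:G}) and let $s\uparrow1/\lambda$. We obtain $g=\gamma L$ with
\[
\gamma=\ell\,\Pi\,r\,\lim_{s\to1/\lambda}\frac{\chi(s)^2}{(1-\lambda s)^2}>0,
\]
where $\Pi$ is the Perron projection of the irreducible matrix $E$.
\end{IEEEproof}

In the model of \cite{MMN} the matrix $E_a$ has rank one for $a\ne0$. Only the word $0\cdots0$ then contributes to (\ref{eq:Phi}), and (\ref{eq:H}) is a sum over the length of a run of zeros, like the formula found there. The analyticity in $t$ is analogous to Peres's theorem on Lyapunov exponents \cite{Pe}. We do not assert that $g$ is analytic in $y$.

We now expand at $t=0$:
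\[
g(t,y)=\sum_{n\ge0}c_n(y)\,t^n.
\]

\begin{lemma}
\label{lem:continue}
There is an interval $I$ about $1$ on which all the $c_n$ are analytic. The function $c_n$ continues analytically along every path from $1$ in $\C\setminus Z_n$.
\end{lemma}
\begin{IEEEproof}
Let $c_{n,N}$ be the coefficient of $t^n$ in $G_N\lambda^{-N}$, so that $c_n=\sum_Nc_{n,N}$. By Lemma \ref{lem:decay} at $(0,1)$ and Cauchy's estimate, $c_{n,N}$ tends to zero exponentially in $N$, uniformly on an interval $I$ that does not depend on $n$.

At $t=0$ the matrix $E=F$ does not depend on $y$, and $1$ is a simple eigenvalue. So the Taylor coefficients of $\lambda$ in $t$ are polynomials in $y$. Consequently
\begin{equation}
\label{eq:cnN}
c_{n,N}=\sum_{k(w)\le n,\ |w|\le N}q_{n,N,w}(y)\,P_w(y)\log P_w(y),
\end{equation}
where the sum is over nonzero $P_w$. For fixed $n$, the $q_{n,N,w}$ are polynomials of bounded degree with coefficients $O(N^n)$.

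Each term is holomorphic on the universal cover of $\C\setminus Z_n$, into which we lift $I$. Since $|P_w'/P_w|\le n/\operatorname{dist}(y,Z_n)$, the functions $\log P_w(y)-\log P_w(1)$ are bounded on compact subsets of the cover, uniformly in $w$. By (b), the same holds for $P_w\log P_w$, and $c_{n,N}$ grows at most polynomially in $N$ on compact sets.

The two-constants theorem \cite[Sec.~4.3]{Ra} bounds $|c_{n,N}|$ on a compact set by $(\sup_I|c_{n,N}|)^\theta$ times a power of its supremum on a larger compact set, with $\theta>0$ independent of $N$. So $c_{n,N}$ tends to zero exponentially on every compact subset of the cover. The series $\sum_Nc_{n,N}$ gives the continuation.
\end{IEEEproof}

The next lemma shows that the logarithmic singularities cannot cancel.

\begin{lemma}
\label{lem:monodromy}
Let $\Gamma$ be a loop in $\C\setminus Z_n$ that follows a path from $1$ to a circle, goes once around the circle counterclockwise, and returns along the same path. Suppose the circle encloses a zero of a nonzero $P_w$ with $k(w)\le n$. Then continuation along $\Gamma$ changes at least one of $c_1,\dots,c_n$.
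\end{lemma}
\begin{IEEEproof}
Let $\omega(w)\ge0$ count the zeros of $P_w$ inside the circle, with $\omega(w)=0$ if $P_w=0$. Let $m$ be the least level of a word with $\omega(w)>0$. Then $1\le m\le n$.

Continuation along $\Gamma$ adds $2\pi\mathrm i\,\omega(w)P_w$ to $P_w\log P_w$. In the expression (\ref{eq:cnN}) for $c_{m,N}$, only terms of level exactly $m$ change. For these terms, $q_{m,N,w}$ is the coefficient of $s^{N-|w|}$ in $\det(1-sF)^2$. So $c_{m,N}(1)$ changes by $2\pi\mathrm i$ times the coefficient of $s^N$ in $\det(1-sF)^2W(s)$, where
\[
W(s)=\sum_{k(w)=m}\omega(w)P_w(1)s^{|w|}.
\]
This series converges for $|s|<1$ by (b). The changes are summable in $N$ by the proof of Lemma \ref{lem:continue}. By Abel's theorem, $c_m(1)$ changes by
\[
2\pi\mathrm i\,\lim_{s\uparrow1}\det(1-sF)^2W(s).
\]
All terms of $W$ are nonnegative. Applying (c) to one word $w$ of level $m$ with $\omega(w)>0$ gives $W(s)\ge P_w(1)s^{|w|}(1-s)^{-2}$. Since $\det(1-sF)$ has a simple zero at $s=1$, the limit is positive.
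\end{IEEEproof}

\section{Models with a closed form entropy rate}
\label{sec:main}

\begin{proposition}
\label{prop:main}
If a model satisfies Condition 1, then $H$ does not agree with a closed form on any nonempty open subset of $\Theta$.
\end{proposition}
\begin{IEEEproof}
Suppose $H$ is a closed form on $O$, and construct $g$ as above. By (\ref{eq:H}), $g$ is a closed form near $(1,1)$. Lemma \ref{lem:count} gives a nonzero real polynomial $\mathcal P$ in finitely many variables $X_{ij}$ that vanishes near $(1,1)$ when $X_{ij}=(t\partial_t)^i\partial_y^jg$. We write this as $\mathcal P[g]=0$. By Proposition \ref{prop:series}, for each $y$ near $1$ the identity extends to all $t\ge0$. After shrinking $I$, it holds for the formal series $\sum c_n(y)t^n$ on $I$.

We first derive a recursion, by the method of Hurwitz \cite{Hu}. Take $\mathcal P$ of least total degree among the nonzero polynomials that annihilate this formal series. Then the series $(\partial\mathcal P/\partial X_{ij})[g]$ are not all zero. Let $t^m$ be the lowest power occurring in any of them, and let $B_{ij}(y)$ be their coefficients of $t^m$. Let $\mathcal A_n$ be the real algebra generated by $c_0,\dots,c_n$ and their derivatives. Then $B_{ij}\in\mathcal A_m$.

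For $n>m$ split $g=g_{<n}+g_{\ge n}$ according to the power of $t$. Taylor's formula gives
\[
0=\mathcal P[g_{<n}]+\sum_{i,j}\frac{\partial\mathcal P}{\partial X_{ij}}[g_{<n}]\,(t\partial_t)^i\partial_y^jg_{\ge n}+O(t^{2n}).
\]
The coefficient of $t^{n+m}$ yields
\begin{equation}
\label{eq:ode}
\sum_j\Bigl(\sum_iB_{ij}\,n^i\Bigr)c_n^{(j)}\in\mathcal A_{n-1}.
\end{equation}
This is a linear differential equation for $c_n$, possibly of order zero, and it persists under analytic continuation. Let $j_0$ be the largest $j$ for which some $B_{ij}\not\equiv0$, and let $i_0$ be the largest $i$ with $B_{ij_0}\not\equiv0$. The leading coefficient of (\ref{eq:ode}) is $n^{i_0}(B_{i_0j_0}+O(1/n))$.

We next find a disc that meets $Z$ and on which all the $c_n$ are holomorphic. Let $Z^*$ be the set of condensation points of $Z$. It is nonempty because $Z$ is uncountable, and every neighbourhood of one of its points contains uncountably many of its points. All paths below avoid the countable set $\bigcup_nZ_n$. This is possible because removing a countable set from the plane or from a disc leaves it path connected.

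Choose an open disc $\Delta_1$ that is centred on $Z^*$ and misses $Z_m$. Continue all the $c_n$ along a path from $1$ into $\Delta_1$. The $B_{ij}$ become holomorphic on $\Delta_1$. Choose a disc $\Delta_2$ centred on $Z^*$ whose closure lies in $\Delta_1$ and contains no zero of $B_{i_0j_0}$. There is $n_1\ge m$ such that the leading coefficient of (\ref{eq:ode}) has no zero in $\Delta_2$ for $n>n_1$. Finally choose an open disc $\Delta_3\subset\Delta_2$ that is centred on $Z^*$ and misses $Z_{n_1}$, and prolong the path inside $\Delta_1$ to a point of $\Delta_3$.

By Lemma \ref{lem:continue}, the resulting germs of $c_0,\dots,c_{n_1}$ extend holomorphically to $\Delta_3$. A solution of a nonsingular linear differential equation with holomorphic coefficients and right side on a disc extends to the whole disc. By (\ref{eq:ode}) and induction, every $c_n$ extends holomorphically to $\Delta_3$.

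But $\Delta_3$ meets $Z$, so it contains a zero of some nonzero $P_w$. Surround that zero by a circle in $\Delta_3$ that avoids $\bigcup_nZ_n$, and prolong the path inside $\Delta_3$ to the circle. The resulting loop changes none of the $c_n$. This contradicts Lemma \ref{lem:monodromy}.
\end{IEEEproof}

\begin{theorem}
\label{thm:A}
Consider a model in which every state has a self-transition.
\begin{enumerate}[i.]
\item If $|K|=1$, then $H=0$. If there is no diamond, then $H$ is given by (\ref{eq:shannon}).
\item In all other cases, $H$ does not agree with a closed form on any nonempty open subset of $\Theta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Only part ii needs proof, and we check Condition 1. Take a diamond and a time at which its paths are at distinct states $x_1,x_2$. Let $a_*$ be the letter emitted at that time. Choose a letter $b\ne a_*$, and set $K_0=\{b\}$ and $v=a_*$.

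The matrix $U=E_b$ has positive diagonal entries on $V_b$ and zero rows outside $V_b$. So it has a class, and every class is aperiodic. The self-transitions also give $e_{11},e_{22}>0$, and
\[
e_{11}e_{22}-e_{12}e_{21}=R_{x_1a_*}R_{x_2a_*}(T_{x_1x_1}T_{x_2x_2}-T_{x_1x_2}T_{x_2x_1})\not\equiv0.
\]
Proposition \ref{prop:main} applies.
\end{IEEEproof}

We turn to functions of Markov chains on an arbitrary strongly connected graph $D$. Let $\phi$ map $V$ onto $K$, and put $V_a=\phi^{-1}(a)$. Let $\Theta_n$ be the set of transition laws of order $n$ that are positive exactly on the paths of $D$. Let $H_n$ be the entropy rate of $(\phi(X_i))$, as a function on $\Theta_n$.

\begin{theorem}
\label{thm:B}
Let $D$ and $\phi$ be as above.
\begin{enumerate}[i.]
\item If the bi-infinite paths of $D$ have only finitely many label sequences, then $H_n=0$ for all $n$. If there is no diamond, then $H_n$ is the entropy rate of the source, an elementary function, for all $n$.
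\item In all other cases there is $n_0$ such that, for every $n\ge n_0$, the function $H_n$ does not agree with a closed form on any nonempty open subset of $\Theta_n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first case of part i is clear, and the second follows as in Proposition \ref{prop:easy}.

For part ii we use three facts about words \cite{Lo,LS}. A word is \emph{primitive} if it is not a proper power. Two nonempty words commute exactly when they are powers of the same primitive word. If $\alpha,\alpha'$ do not commute and $i,j\ge2$, then $\alpha^i\alpha'^j$ is primitive (Lyndon--Sch\"utzenberger). A word of length at least $i+j$ with periods $i$ and $j$ has period $\gcd(i,j)$ (Fine--Wilf).

Fix a state $x_0$ and consider the words emitted by closed paths at $x_0$. If they all commuted, the label sequences would form one periodic orbit. So two of them, $\alpha_1$ and $\alpha_2$, do not commute.

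Call $w$ \emph{idempotent} if $E_w$ and $E_w^2$ have the same zero pattern. Every word has an idempotent power. Replace $\alpha_1$ by such a power, choose $e\ge2$ with $(\alpha_1\alpha_2)^e$ idempotent, and put $u=\alpha_1^2(\alpha_1\alpha_2)^e$. Then $u$ is primitive. It is also idempotent, since its matrix has the same zero pattern as that of $(\alpha_1\alpha_2)^e$. Let $p=|u|$.

Extend a diamond to two distinct closed paths at $x_0$ that emit the same word $\delta$. One of $\alpha_1,\alpha_2$, say $\alpha$, does not commute with $\delta$. For large $j$ the word $\bar v=\delta^2\alpha^j$ is primitive and longer than $u$. It is emitted by two distinct closed paths $\xi_1,\xi_2$ at $x_0$. Put $n_0=2|\bar v|$ and let $n\ge n_0$.

Pass to the model whose states are the paths of $D$ with $n$ vertices, each emitting its own label word as a single letter. Its parameter set is $\Theta_n$ and its entropy rate is $H_n$. We check Condition 1 for this model.

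\textit{Part i.} Let $b_i$ be the block of length $n$ that starts at position $i$ of $u^\infty$. Since $u$ is primitive and $n-1\ge p$, a block of $u^\infty$ of length $n-1$ determines its position modulo $p$. Consecutive letters overlap in $n-1$ places, and Condition 1.i follows.

\textit{Part ii.} The matrix $U$ has a class, because a closed path emits $u$. A state in a class of $U$ is the initial block of a periodic path of $D$ with label $u^\infty$. Take a period $hp\ge n$ of this path. Since $u$ is idempotent, the first vertex of the path also lies on a closed path that emits $u$. Appending that closed path to one period leaves the initial block unchanged. So the state lies on closed walks of $U$ of lengths $h$ and $h+1$, and its class is aperiodic.

\textit{Part iii.} Let $x_1$ and $x_2$ be the initial blocks of $\xi_1^\infty$ and $\xi_2^\infty$. They are distinct and emit the same letter $a_*$. By the Fine--Wilf theorem and the primitivity of $\bar v$, we have $a_*\notin K_0$. For $h|\bar v|\ge n$, the paths $\xi_1^{3h}$ and $\xi_1^h\xi_2^h\xi_1^h$ give a diamond that passes through $x_1$ and $x_2$ at the same time.

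Let $v$ consist of the first $|\bar v|$ blocks of length $n$ of $\bar v^\infty$. These blocks are distinct and the first is $a_*$. Clearly $e_{11},e_{22}>0$. Finally $e_{12}=0$, because a path from $x_1$ to $x_2$ in $|\bar v|$ steps would make $\xi_1^\infty$ and $\xi_2^\infty$ agree on $n-|\bar v|\ge|\bar v|$ vertices. Proposition \ref{prop:main} applies.
\end{IEEEproof}

\subsubsection{Example 1}
Suppose all transitions are allowed, as in \cite{MMN}. A diamond exists exactly when two states can emit the same letter. By Theorem \ref{thm:A}, the entropy rate has a closed form on some open set if and only if there is only one letter or every letter is unambiguous.

In the noise model of \cite{MMN}, every one of the $q$ states can emit $0$. So for every $q\ge2$ the series obtained there, as a function of the transition and error probabilities, has no closed form on any open set. The case $q=2$ is a binary Markov source observed through the Z-channel.

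\subsubsection{Example 2}
Arbitrary analytic functions of \emph{two} variables cannot be added to the definition of a closed form. Take the cycle $0\to1\to2\to0$ with self-transition probabilities $\theta_0,\theta_1,\theta_2$. Let state $0$ emit $0$, and let states $1$ and $2$ emit $1$. This model falls under Theorem \ref{thm:A}.ii.

The runs of the output are independent. With $y=\theta_2/\theta_1$ and $[m]_y=1+y+\dots+y^{m-1}$, a run of ones has length $m+1$ with probability $(1-\theta_1)(1-\theta_2)\theta_1^{m-1}[m]_y$. Hence $H$ is an elementary function plus a rational function times $\Psi(\theta_1,y)$, where
\[
\Psi(\theta,y)=\sum_{m\ge1}\theta^{m-1}[m]_y\log[m]_y
\]
is analytic for $0<\theta,y<1$.

\subsubsection{Example 3}
The self-transitions in Theorem \ref{thm:A} and the high order in Theorem \ref{thm:B} cannot both be dropped. Take the edges $0\to0$, $0\leftrightarrow1$ and $0\leftrightarrow2$, with the same labels as in Example 2. There is a diamond, but for a first order source the output is itself a Markov chain, so $H$ is elementary. By Theorem \ref{thm:B}, the same labelling has no closed form entropy rate once the order of the source is large.

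\begin{thebibliography}{99}
\bibitem{FNS} M. Fannes, B. Nachtergaele and L. Slegers, ``Functions of Markov processes and algebraic measures,'' \emph{Rev. Math. Phys.}, vol. 4, 1992.
\bibitem{MMN} K. Marchand, J. Mulherkar and B. Nachtergaele, ``Entropy rate calculations of algebraic measures,'' arXiv:1105.2377, 2011.
\bibitem{Bl} D. Blackwell, ``The entropy of functions of finite-state Markov chains,'' in \emph{Trans. First Prague Conf. Information Theory}, 1957.
\bibitem{HM} G. Han and B. Marcus, ``Analyticity of entropy rate of hidden Markov chains,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{JC} A. M. Jurgens and J. P. Crutchfield, ``Shannon entropy rate of hidden Markov processes,'' arXiv:2008.12886, 2020.
\bibitem{Me} G. Mergen, ``Differential transcendence of the binary symmetric hidden Markov entropy rate and closed-form exclusion for the Gilbert--Elliott capacity,'' preprint, Dec. 2026, as cited in arXiv:2612.30651.
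\bibitem{Hi} D. Hilbert, ``Mathematical problems,'' \emph{Bull. Amer. Math. Soc.}, vol. 8, 1902.
\bibitem{Os} A. Ostrowski, ``\"Uber Dirichletsche Reihen und algebraische Differentialgleichungen,'' \emph{Math. Z.}, vol. 8, 1920.
\bibitem{LM} D. Lind and B. Marcus, \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge Univ. Press, 1995.
\bibitem{BKW} S. Beraha, J. Kahane and N. J. Weiss, ``Limits of zeroes of recursively defined polynomials,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 72, 1975.
\bibitem{So} A. D. Sokal, ``Chromatic roots are dense in the whole complex plane,'' \emph{Combin. Probab. Comput.}, vol. 13, 2004.
\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
\bibitem{KR} F. Kochman and J. Reeds, ``A simple proof of Kaijser's unique ergodicity result for hidden Markov $\alpha$-chains,'' \emph{Ann. Appl. Probab.}, vol. 16, 2006.
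\bibitem{BFPP} T. Benoist, M. Fraas, Y. Pautrat and C. Pellegrini, ``Invariant measure for quantum trajectories,'' \emph{Probab. Theory Related Fields}, vol. 174, 2019.
\bibitem{Pe} Y. Peres, ``Analytic dependence of Lyapunov exponents on transition probabilities,'' in \emph{Lyapunov Exponents}, Lecture Notes in Math. 1486, Springer, 1991.
\bibitem{Hu} A. Hurwitz, ``Sur le d\'eveloppement des fonctions satisfaisant \`a une \'equation diff\'erentielle alg\'ebrique,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, ser. 3, vol. 6, 1889.
\bibitem{Lo} M. Lothaire, \emph{Combinatorics on Words}. Addison-Wesley, 1983.
\bibitem{LS} R. C. Lyndon and M. P. Sch\"utzenberger, ``The equation $a^M=b^Nc^P$ in a free group,'' \emph{Michigan Math. J.}, vol. 9, 1962.
\end{thebibliography}

\end{document}
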